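\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Least Equilibrium and Stability Theorem for Aloha Games with Spatial Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an Aloha game with spatial reuse, users on a directed interference graph adjust their transmission probabilities to meet positive target rates. Lyu, Chew and Wong showed that the best responses, started below the targets, converge to a least fixed point. They also gave a matrix test for local stability, and showed that if the least fixed point fails it, then every interior fixed point does. This paper gives a short elementary proof of the three statements. The first is obtained by classical monotone iteration. The other two are read off from a single inequality, which also shows that no interior fixed point other than the least can pass the test. A separate short argument finally determines which interior fixed points are attracting, with the same answer in discrete and continuous time.
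\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{loha} games describe selfish users who share a collision channel. In the model of Jin and Kesidis \cite{JK}, each user repeatedly resets its transmission probability so as to reach a target rate. In \cite{MS07}, Menache and Shimkin show that feasible demands on a collision channel admit an equilibrium which is best for all users, and give a distributed scheme that reaches it. In \cite{MS08}, they obtain a best equilibrium for multipacket reception channels.

Lyu, Chew and Wong \cite{LCW} allow an arbitrary directed interference graph. Their main result, restated as Theorem \ref{main} below, has three parts, and each is proved by its own method. The least fixed point comes from the theorems of Brouwer and Kleene, with Kleene's theorem applied a second time to handle the initial point. The stability test comes from Krasovskii's theorem. The comparison between fixed points comes from a sign argument for quadratic forms. The same authors later base a distributed protocol on the test \cite{LCW16}.

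Known methods already shorten these steps. The first part follows from monotone iteration, which goes back at least to Kantorovich \cite{Kan} and is familiar from power control \cite{Yates}. We use that argument as it stands and do not claim to improve on it. The second part follows by linearization, or by differentiating a squared distance as in contraction analysis \cite{LS}. Linearization says nothing about distant fixed points, so the third part then needs a further argument. One may use that of \cite{LCW}, or combine convexity with Perron--Frobenius theory, as Akian, Gaubert and Lemmens \cite{AGL} do for general convex monotone maps. Related results for polynomial systems appear in \cite{EKL}.

Our simplification is to remove this further argument. The Jacobian of the best response is nonnegative and increases with the transmission probabilities. A test passed at \emph{one} fixed point therefore controls the \emph{whole box} below it, and that box contains the least fixed point. The result is the single inequality (\ref{key}). Along a trajectory it gives stability, and at the least fixed point it gives the comparison, in a stronger form than in \cite{LCW}. Deducing both uniqueness and convergence from a definite symmetrized Jacobian is an idea found in Rosen \cite{Rosen}, where definiteness is assumed throughout the strategy set. Here one point is enough. The proof quotes no fixed point theorem, no stability theorem and no spectral theory.

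Section \ref{model} gives the model and the theorem, and Section \ref{found} contains the only lemma. Sections \ref{equil} and \ref{oneineq} prove the theorem. Section \ref{exact}, which is not needed for that proof, establishes two postulates of \cite{LCW} for interior fixed points. Section \ref{examples} gives examples, and Section \ref{concl} concludes.

\section{Model for the Generalized Aloha Game}\label{model}
There are $N$ players. We set $a_{ij}=1$ if player $j\ne i$ interferes with player $i$, and $a_{ij}=0$ otherwise. Neither symmetry nor connectivity is assumed. Player $i$ has a target rate $y_i\in(0,1]$; a player with target zero stays silent and can be deleted. For vectors, $\preceq$ and $\prec$ mean $\le$ and $<$ in every component. We write $[0,r]=\{q:0\preceq q\preceq r\}$, $|x|$ for the componentwise absolute value, and $\|x\|$ for the Euclidean norm.

Transmission probabilities $q\in K=[0,1]^N$ meet the targets when
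\begin{equation}\label{target}
y_i=q_i\,\pi_i(q)\quad\text{for all } i,\qquad\text{where }\ \pi_i(q)=\prod_{j:\,a_{ij}=1}(1-q_j).
\end{equation}
The best response $F=(f_1,\dots,f_N):K\to K$ is $y_i/\pi_i(q)$ capped at $1$, that is,
\begin{equation}\label{F}
f_i(q)=\frac{y_i}{\max\{y_i,\pi_i(q)\}}.
\end{equation}
This formula shows that $F$ is Lipschitz, that $F(0)=y$, and that $F$ is \emph{monotone}: $q\preceq p$ implies $F(q)\preceq F(p)$. Every solution of (\ref{target}) in $K$ is a fixed point of $F$. A fixed point is called \emph{interior} if it lies in $(0,1)^N$.

The game is played by iterating $F$. Its stability is studied in \cite{LCW} through the continuous-time game
\begin{equation}\label{flow}
\dot q=F(q)-q.
\end{equation}
For $q\in[0,1)^N$ define
\begin{equation}\label{MC}
M(q)=\left[\frac{a_{ij}f_i(q)}{1-q_j}\right]_{i,j},\qquad C(q)=2I-M(q)-M(q)^T.
\end{equation}
At an interior fixed point, $C$ is the test matrix of \cite[Eq.~(13)]{LCW}. The theorem to be proved collects Propositions 2--4 and Eqs.~(7)--(8) of that paper.

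\begin{thm}[Lyu, Chew and Wong]\label{main}
For every interference matrix and every $y\in(0,1]^N$, the following hold.

(a) $F$ has a fixed point $q^*$ that lies below all its fixed points, and $F^m(q)\to q^*$ for every $q\in[0,y]$.

(b) If $p$ is an interior fixed point and $C(p)$ is positive definite, then all solutions of (\ref{flow}) that start near $p$ converge to $p$.

(c) If $q^*$ is interior and $C(q^*)$ is not positive definite, then $C(p)$ is not positive definite at any interior fixed point $p$.
\end{thm}

Part (c) is worded in \cite{LCW} in terms of stability, which its proof identifies with the definiteness of $C$. Section \ref{exact} covers the dynamical reading as well.

\section{Mathematical Foundation}\label{found}
\begin{lem}\label{mvt}
Let $0\preceq r\prec\one$ and $F(r)\prec\one$. Then
\[
|F(q)-F(p)|\preceq M(r)\,|q-p|\qquad\text{for all } q,p\in[0,r].
\]
\end{lem}
\begin{proof}
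On $[0,r]$ we have $F\preceq F(r)\prec\one$, so $f_i=y_i/\pi_i$ there. Hence $\partial f_i/\partial q_j=M_{ij}(q)$, which lies between $0$ and $M_{ij}(r)$ by (\ref{MC}). Apply the mean value theorem to each $f_i$.
\end{proof}

\section{Equilibrium of the Game}\label{equil}
\subsection{The Least Fixed Point and Initialization}
The following proposition contains Theorem \ref{main}(a).

\begin{proposition}\label{least}
$F$ has a fixed point $q^*\succeq y$ such that $q^*\preceq p$ whenever $p\in K$ and $F(p)\preceq p$. For every $q\in[0,q^*]$, the iterates $F^m(q)$ converge to $q^*$ from below.
\end{proposition}
\begin{proof}
Applying $F^m$ to $0\preceq F(0)=y$ shows that $F^m(0)$ increases with $m$. It therefore has a limit $q^*\succeq y$ in $K$, which is fixed by continuity. If $q\preceq p$ and $F(p)\preceq p$, monotonicity gives
\[
F^m(0)\preceq F^m(q)\preceq p\qquad\text{for all } m.
\]
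Letting $m\to\infty$ gives $q^*\preceq p$. Taking $p=q^*$ gives the convergence.
\end{proof}

\subsection{Discussion}
If some $p\in K$ solves (\ref{target}), then $q^*\preceq p$ gives $\pi_i(q^*)\ge\pi_i(p)\ge y_i$. By (\ref{F}), $q^*$ then solves (\ref{target}) too, and it is interior if $p$ is. Thus $q^*$ is the one solution at which every player spends least. This is the sense in which \cite{LCW} calls it the unique Nash equilibrium. Under the usual definition every solution of (\ref{target}) is an equilibrium, since the constraint leaves each player only one action.

\section{Stability of the Fixed Points}\label{stab}
\subsection{Stability and Comparison from One Inequality}\label{oneineq}
The following proposition contains Theorem \ref{main}(b) and (c).

\begin{proposition}\label{stable}
Let $p$ be an interior fixed point with $C(p)$ positive definite. Then $p=q^*$. Moreover, there are $c,\delta>0$ such that every solution of (\ref{flow}) with $\|q(0)-p\|<\delta$ satisfies $\|q(t)-p\|\le e^{-ct}\|q(0)-p\|$ for all $t\ge0$.
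\end{proposition}
\begin{proof}
By continuity, we can choose $0<\delta<\min_i p_i$ so that $r=p+\delta\one$ has $r\prec\one$, $F(r)\prec\one$ and $C(r)$ positive definite. Take $c>0$ with $x^TC(r)x\ge2c\|x\|^2$ for all $x$. Let $q\in[0,r]$ and put $x=|q-p|$. Since $F(q)-q=(F(q)-F(p))-(q-p)$, Lemma \ref{mvt} gives
\begin{equation}\label{key}
(q-p)^T\bigl(F(q)-q\bigr)\le x^TM(r)x-x^Tx=-\tfrac12\,x^TC(r)x\le-c\,\|q-p\|^2 .
\end{equation}

The box $[0,r]$ contains $q^*$, where the left side of (\ref{key}) vanishes. Hence $q^*=p$.

The box also contains the ball $\|q-p\|\le\delta$. Along a solution in this ball, (\ref{key}) says that $\frac{d}{dt}\|q-p\|^2\le-2c\|q-p\|^2$. So the solution stays in the ball and obeys the stated bound.
\end{proof}

This completes the proof of Theorem \ref{main}.

\emph{Remark.} The test matrix is derived in \cite{LCW} only at interior fixed points. One may also read it as $2I-F'(p)-F'(p)^T$ at a boundary fixed point $p$ where $F$ is differentiable relative to $K$. If this matrix is positive definite, the definition of the derivative gives the outer inequality in (\ref{key}) for $q\in K$ near $p$, and convergence follows as before. The comparison, however, must be restricted to interior points. If every player has an interferer, then $F=\one$ near $\one$, so the deadlock $\one$ is always locally stable.

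\subsection{An Exact Condition in Discrete and Continuous Time}\label{exact}
Two further statements are postulated in \cite{LCW}. The first is that stability for (\ref{flow}) carries over to the iteration of $F$. The second, made for the three-player chain, is that only the least fixed point can be stable. We prove both for interior fixed points on every graph.

For $0<\epsilon\le1$, the Jacobi scheme iterates the monotone map
\begin{equation}\label{jacobi}
H_\epsilon(q)=(1-\epsilon)q+\epsilon F(q)
\end{equation}
of $K$ into itself. The case $\epsilon=1$ is the original game. We use the convergence of Euler's method \cite[Sec.~I.7]{HNW}: if $g:\mathbb{R}^N\to\mathbb{R}^N$ is Lipschitz, then the solution of $\dot q=g(q)$ is $q(t)=\lim_{m\to\infty}(\mathrm{id}+\frac tm g)^m(q(0))$. Extend $F$ to $\mathbb{R}^N$ by first projecting onto $K$. For $q(0)\in K$, the solution of (\ref{flow}) is then
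\begin{equation}\label{euler}
q(t)=\lim_{m\to\infty}H_{t/m}^{\,m}(q(0))\in K.
\end{equation}
A fixed point is \emph{attracting} if all trajectories that start near it converge to it.

\begin{proposition}\label{iff}
Consider either (\ref{flow}), or the iteration of (\ref{jacobi}) with any fixed $\epsilon\in(0,1]$. An interior fixed point $p$ is attracting if and only if $p=q^*$ and $I-M(p)$ is invertible. In that case $p$ is locally exponentially stable.
\end{proposition}

The proof uses two standard devices: a weighted maximum norm \cite{BT}, and the tangent inequality for convex maps, as in \cite{AGL}.

\begin{proof}
Suppose that $p=q^*$ and that $I-M(p)$ is invertible. Let $v$ solve $v=\one+M(p)v$. For small $s>0$,
\[
F(p+sv)=p+sv-s\one+o(s)\preceq p+sv .
\]
Proposition \ref{least} gives $p\preceq p+sv$. Thus $v\succeq0$, and so $v=\one+M(p)v\succeq\one$. Since $M(p)v\prec v$, we can choose $\theta\in(0,1)$ and $r\succ p$ as in Lemma \ref{mvt} with $M(r)v\preceq\theta v$. In the norm $\|x\|_v=\max_i|x_i|/v_i$, the lemma yields
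\[
\|H_\epsilon(q)-p\|_v\le\bigl(1-\epsilon(1-\theta)\bigr)\|q-p\|_v\qquad\text{for } q\in[0,r],\ 0<\epsilon\le1.
\]
A small $\|\cdot\|_v$-ball about $p$ is therefore invariant under every $H_\epsilon$, and the iterates converge geometrically in it. By (\ref{euler}), solutions of (\ref{flow}) in this ball satisfy $\|q(t)-p\|_v\le e^{-(1-\theta)t}\|q(0)-p\|_v$.

For the converse, note that the trajectory from $z$ stays $\preceq z$ if $F(z)\preceq z$, and stays $\succeq z$ if $F(z)\succeq z$. This holds for (\ref{jacobi}) by monotonicity, and then for (\ref{flow}) by (\ref{euler}). Fix $r\succ p$ as in Lemma \ref{mvt}. On $[0,r]$, each $f_i=y_i\exp(-\sum_j a_{ij}\log(1-q_j))$ is convex.

If $p\ne q^*$, take $z=(1-s)p+sq^*$ with $0<s<1$. Convexity gives $F(z)\preceq z$, and $z_k<p_k$ for some $k$.

If $I-M(p)$ is singular, choose a null vector $v$ with some $v_k>0$, and take $z=p+sv$ with small $s>0$. Convexity gives $F(z)\succeq p+sM(p)v=z$, and $z_k>p_k$.

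In both cases the trajectory from $z$ cannot converge to $p$, although $z\to p$ as $s\to0$. Hence $p$ is not attracting.
\end{proof}

If $C(p)$ is positive definite at an interior fixed point, then $p=q^*$ by Proposition \ref{stable}. Also $I-M(p)$ is invertible, because $x^T(I-M(p))x=\frac12x^TC(p)x$. So the test of \cite{LCW} is valid for every step size $\epsilon\in(0,1]$.

\section{Examples}\label{examples}
\subsection{Three-player Chain}
For the chain with all targets equal to $0.15$, the interior fixed points reported in \cite{LCW} are $q^*\approx(0.1952,0.2316,0.1952)$ and $p\approx(0.5451,0.7248,0.5451)$. By Propositions \ref{stable} and \ref{iff}, $p$ fails the test and is not attracting, and no matrix has to be computed to see this. The matrix $C(q^*)$ is tridiagonal, with $2$ on the diagonal and about $-0.54$ next to it, so it is positive definite. Hence $q^*$ is attracting for the original iteration, as the simulations in \cite{LCW} indicate.

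\subsection{One-way Interference}
Let $N=2$, $a_{21}=1$, $a_{12}=0$ and $y=(0.8,0.1)$. Two best responses take every initial point to $q^*=(0.8,0.5)$. The only nonzero entry of $M(q^*)$ is $M_{21}=2.5$, so $\det C(q^*)=-2.25$, whereas $\det(I-M(q^*))=1$. Thus the test of Theorem \ref{main}(b) can fail at an attracting point, and Proposition \ref{iff} is strictly sharper.

\section{Conclusions}\label{concl}
For positive target rates on any directed interference graph, the theorem of Lyu, Chew and Wong follows from monotone iteration and the inequality (\ref{key}). That inequality proves the stability test and shows that, among interior fixed points, only the least can pass it. Convexity then gives an exact condition for an interior fixed point to be attracting. All of this concerns fixed targets. Games in which the targets adapt during play are not treated here.

\end{document}
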